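# Score-based Inverse Reinforcement Learning: Sharp Bounds in the Number of Transitions for Arbitrary Logging Policies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper sharpens the guarantees of score-based Inverse Reinforcement Learning (SBIRL), which learns a reward by regression on scored trajectories. The original value bound contains a ratio of eigenvalues and decreases with the number of trajectories. Whether it can decrease with the number of transitions was left open. We replace the ratio by an explicit factor that does not depend on the features. It involves the discounted number of transitions per trajectory, the probability of stopping, and the amount of memory used by the logging policy. That policy may depend on the whole history, and no mixing is assumed. The factor cannot be improved, even by a constant. For trajectories of geometric length, on average shorter than the horizon, the resulting rate is minimax optimal at every level of memory. Trajectories of fixed length are also covered when they are cut from a Markovian log in steady state.

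### Keywords

Inverse Reinforcement Learning, Trajectory Feedback, Error Propagation, Reward Shaping, Minimax Rates

## 1. INTRODUCTION

Reinforcement Learning (RL) needs a reward for every step, whereas a person can often judge only an interaction as a whole. El Asri, Piot, Geist, Laroche and Pietquin [3] analysed a simple remedy, SBIRL. An expert scores logged trajectories, a linear reward is fitted to the scores by least squares, and a policy is optimised for that reward. Their main result, Theorem 2 of [3], turns an excess regression risk $\epsilon$ into a mean squared loss of value of at most

$$\frac{2(C_{\pi_*}+C_{\pi_n})}{(1-\gamma)^2}\,\frac{\lambda_M}{\lambda_m}\,\epsilon. \tag{1}$$

Here $C_{\pi_*}$ and $C_{\pi_n}$ are the concentrability coefficients of the optimal and learned policies. The number $\lambda_M$ is the largest eigenvalue of the second moment of the state features, and $\lambda_m$ is the smallest one for the trajectory features. The ratio can be arbitrarily large, and it does not say whether longer trajectories help. An analysis in terms of transitions is left open in Section 3.2 of [3].

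Trajectory feedback has since been studied online [2], also with scores on segments [1, 7]. The closest offline results concern complete episodes of a problem with finite horizon $N$ and step-wise state-action concentrability $C$. Jia, Rakhlin and Xie [5] bound the squared value error by $O(N^3C\epsilon)$, with no eigenvalue. Yuan, Chen, Jia, Rakhlin and Xie [16] reduce this to $NC\epsilon$. Ren and Xie [10] treat unknown dynamics under single-policy coverage and give a lower bound. All three assume a Markovian logging policy and trajectories that span the whole horizon. A main motivation for SBIRL, however, is to use existing logs, which may be short and may come from several policies or from people.

We prove a bound that needs neither assumption. The factor $2\lambda_M/\lambda_m$ in (1) becomes

$$\kappa=\frac1\tau\left(\sqrt{\frac{\chi}{p}}+\sqrt{1+\frac{\chi}{p}}\right)^2, \tag{2}$$

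with concentrability measured on state-action pairs pooled over time. In this formula, $\tau$ is the discounted number of transitions per trajectory and $p$ is a lower bound on the probability of stopping at each step. The coefficient $\chi\in[0,1]$ measures how well the past predicts the next action once the current state is known.

The case $\chi=0$ is the discounted counterpart of the lemma of [16]. Our main contributions are the bound for every $\chi$, the optimality of its form, and a minimax lower bound. We also treat trajectories cut at a fixed length, which requires a different argument.

The proofs control the reward only up to potential shaping. Shaping preserves optimal policies [9], and it is a known ambiguity of learning from returns [12]. Our potentials adapt two tools of martingale approximation: the resolvent of Kipnis and Varadhan [6] and Maxwell and Woodroofe [8], and the averaged corrector of Wu and Woodroofe [15].

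## 2. FORMAL DESCRIPTION

Consider a Markov Decision Process (MDP) with state space $\mathcal S$, finite action space $\mathcal A$, kernel $P(ds'|s,a)$ and discount factor $\gamma\in(0,1)$. For a bounded reward $r$, write $v_\pi^r$ for the infinite-horizon value of a policy $\pi$. As in [3], we assume that an optimal policy can be computed for a given reward.

The data are produced by a *logger*, and we treat stopping as an extra action $\bot$ available only to it. The state $S_0$ has an arbitrary law. At step $t$, the logger draws $A_t\in\mathcal A\cup\{\bot\}$ from a distribution $b_t$ that may depend on the whole history $\mathcal F_t=\sigma(S_0,A_0,\dots,S_t)$. If $A_t=\bot$, the trajectory $H$ ends and $T=t$. Otherwise $S_{t+1}\sim P(\cdot|S_t,A_t)$. We assume that $T$ is finite and not almost surely zero. Mixtures of policies are included, by conditioning on the history.

Rewards have the form $r_\theta(s,a)=\theta^\top\phi(s,a)$, with bounded features $\phi:\mathcal S\times(\mathcal A\cup\{\bot\})\to\mathbb R^d$. The setting of [3] is that of *state features*, $\phi(s,a)=\phi(s)$. A trajectory $H$ receives a score $V$, and we write

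$$\mu(H)=\sum_{t=0}^T\gamma^t\phi(S_t,A_t),\qquad \mathcal R(\theta)=\mathbb E[(V-\theta^\top\mu(H))^2].$$

SBIRL minimises the empirical version of $\mathcal R$ over $n$ independent copies of $(H,V)$.

Define the *discounted number of transitions* $\tau$ and the *data distribution* $\nu$ on $\mathcal S\times\mathcal A$ by

$$\tau=\mathbb E\sum_{t<T}\gamma^{2t},\qquad \mathbb E_\nu[g]=\frac1\tau\,\mathbb E\sum_{t<T}\gamma^{2t}g(S_t,A_t).$$

Let $p\ge0$ be such that $b_t(\bot)\ge p$ at every step.

To quantify memory, pool all steps $t\le T$ with weights proportional to $\gamma^{2t}$. Let $b(a|s)$ be the conditional law of the action, $\bot$ included, given the state under this *pooled law*. The *memory coefficient* $\chi$ is the least number such that, for all bounded $g$,

$$\mathbb E\sum_{t\le T}\gamma^{2t}\Big(\sum_a\big(b_t(a)-b(a|S_t)\big)g(S_t,a)\Big)^2\le\chi\;\mathbb E\sum_{t\le T}\gamma^{2t}g(S_t,A_t)^2. \tag{3}$$

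This is a conditional form of the squared maximal correlation [11] between the action and the past. Under the pooled law, the inner sum equals $\mathbb E[g|\text{history}]-\mathbb E[g|\text{state}]$, which is an orthogonal projection of $g$. Hence $\chi\le1$ for every logger. Moreover, $\chi=0$ exactly when $b_t=b(\cdot|S_t)$ almost surely at every step. SBIRL does not need to know $\tau$, $p$ or $\chi$.

## 3. ANALYSIS

We keep the model of the expert used in [3].

**Assumption 1**
*There is $\theta_*\in\mathbb R^d$ such that $V=\theta_*^\top\mu(H)+\eta$, where $\eta$ is square integrable and $\mathbb E[\eta|H]=0$.*

We first consider any estimate $\theta_n$ with $\mathcal R(\theta_n)\le\mathcal R(\theta_*)+\epsilon$. For the reward error $f=r_{\theta_*}-r_{\theta_n}$, this condition reads

$$\mathcal E:=\mathbb E\Big[\Big(\sum_{t\le T}\gamma^tf(S_t,A_t)\Big)^2\Big]\le\epsilon. \tag{4}$$

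### 3.1 Propagation of errors

The first result shows that the reward error is small once a shaping term is removed.

**Theorem 1 (Propagation of errors: rewards)**
*Assume (4). There is a bounded $\psi:\mathcal S\to\mathbb R$ such that, for $(S,A)\sim\nu$ and $S'\sim P(\cdot|S,A)$,*

$$\mathbb E\big[(f(S,A)+\gamma\psi(S')-\psi(S))^2\big]\le\kappa\,\epsilon$$

*in each of the following cases.*

*(a) The logger is arbitrary, with $p>0$ or $\chi=0$. Then $\kappa$ is given by (2), where $\chi/p$ is read as $0$ if $\chi=0$.*

*(b) The features are state features, the actions follow a stationary randomised policy started from an invariant law, and $T$ is independent of the resulting chain. The law of $T$ is arbitrary, and*

$$\kappa=\Big(\mathbb E\sum_{t\le T}\gamma^{2t}\Big)^{-1}\le\frac1\tau .$$

PROOF. See Appendix A. □

The proof holds for any bounded $f$ satisfying (4), linear or not. Part (b) covers fixed time limits, which generally fall outside (a): they give $p=0$ and make stopping depend on the past.

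We now turn to control. Let $\pi_*$ and $\pi_n$ be optimal for $r_{\theta_*}$ and $r_{\theta_n}$. For any distribution $\nu'$ of initial states, the loss considered in [3] is

$$\mathcal L(\pi)=\mathbb E_{\nu'}\Big[\big(v_{\pi_*}^{r_{\theta_*}}(S)-v_\pi^{r_{\theta_*}}(S)\big)^2\Big].$$

Let $d_\pi=(1-\gamma)\sum_t\gamma^t\Pr_{\nu',\pi}((S_t,A_t)\in\cdot)$, and let $C_\pi$ be the least constant such that $d_\pi\le C_\pi\nu$.

**Theorem 2 (Propagation of errors: values)**
*In both cases of Theorem 1, if $C_{\pi_*}$ and $C_{\pi_n}$ are finite, then*

$$\mathcal L(\pi_n)\le\frac{C_{\pi_*}+C_{\pi_n}}{(1-\gamma)^2}\,\kappa\,\epsilon .$$

*In the setting of (1), with state features and coefficients taken relative to any distribution on states, the inequality also holds with $\kappa=\lambda_M/\lambda_m$.*

PROOF. See Appendix B. □

The last sentence halves (1) under its original hypotheses. The main statement removes the eigenvalues. Like [5, 10, 16], it uses state-action coefficients. When the logged actions are uniform, these are at most $|\mathcal A|$ times the state coefficients. Coverage is required only of the pooled data: a pair that $\pi$ visits at one time may be logged at another, and $\nu'$ need not be the logger's initial law.

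To read the bound, suppose that the logger stops with probability exactly $p$ at each step, as in the Garnet experiments of [3]. Then $\mathbb E[T]=(1-p)/p$ and $1/\tau=1/\mathbb E[T]+1-\gamma^2$. For $1-\gamma\le p\le1/2$, this gives $p\le1/\tau\le4p$ and therefore

$$p+\chi\le\kappa\le8p+16\chi. \tag{5}$$

The error is thus divided by a number of order $\min(\mathbb E[T],1/\chi)$.

### 3.2 A finite sample analysis

Let $\Sigma=\mathbb E[\mu(H)\mu(H)^\top]$, and let $\Sigma_n$ be its empirical version. We use the second assumption of [3], except that $\Sigma$ may be singular. Inverses are taken on its range.

**Assumption 2**
*Almost surely, $\mathbb E[e^{\lambda\eta}|H]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, and $\|\Sigma^{-1/2}\mu(H)\|_2\le\rho\sqrt d$.*

For $\delta\in(0,1)$, set

$$d_\delta=d+2\sqrt{d\ln\tfrac2\delta}+2\ln\tfrac2\delta,\qquad u_n=\sqrt{\frac{2\rho^2d\ln(2d/\delta)}{n}},\qquad \epsilon_n=\frac{\sigma^2d_\delta}{(1-u_n)\,n}.$$

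The coefficient $C_{\pi_n}$ depends on the data, but it can be avoided when $\nu$ is known. Consider all pairs $(\theta,\pi)$ such that $\|\theta-\theta_n\|^2_{\Sigma_n}\le\sigma^2d_\delta/n$ and $\pi$ is optimal for $r_\theta$. Select one, $(\tilde\theta,\tilde\pi)$, whose $C_\pi$ is at most twice the infimum. We do not claim that this selection is computationally efficient.

**Corollary 1**
*Let Assumptions 1 and 2 hold, let $u_n<1$, and let $\theta_n$ be any least-squares solution. In both cases of Theorem 1, with probability at least $1-\delta$,*

$$\mathcal L(\pi_n)\le\frac{C_{\pi_*}+C_{\pi_n}}{(1-\gamma)^2}\,\kappa\,\epsilon_n\qquad\text{and}\qquad\mathcal L(\tilde\pi)\le\frac{12\,C_{\pi_*}}{(1-\gamma)^2}\,\kappa\,\epsilon_n .$$

PROOF. See Appendix C. □

Take the regime of (5), with coefficients at most $C$, fixed $\delta$ and $u_n\le1/2$. The loss is then at most of order

$$\frac{C\sigma^2d}{(1-\gamma)^2}\left(\frac1{n\,\mathbb E[T]}+\frac\chi n\right). \tag{6}$$

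The first term decreases with the number of transitions. The second decreases only with the number of trajectories, and it vanishes for a Markovian logger. Note that $\sigma^2$ is the noise level of a whole score. If it grows linearly with the length, the gain from longer trajectories cancels, in agreement with [1, 7].

### 3.3 Optimality of the bounds

Neither the leading constant of Theorem 2 nor the function of $\chi/p$ in (2) can be reduced.

**Proposition 1**
*With state-action features, Theorem 2 in case (a) is attained with equality for $\chi=0$ and all $\gamma,p\in(0,1)$. For every $\xi>0$, there are instances indexed by $\gamma$ such that, as $\gamma\to1$, $\chi/p$ tends to $\xi$ and the ratio of the two sides tends to one.*

PROOF. See Appendix D. □

Changing the algorithm does not improve the rate, even with state features.

**Theorem 3 (Lower bound)**
*Let $d,n\ge1$, $C\ge20$, $\sigma>0$, $p\in(0,1/2]$ and $\chi_0\in[0,1]$. Assume that $\chi_0\le4p$ or $\chi_0\ge4(1-\gamma)$. There exist a finite MDP with two actions and $d$ state features, a distribution $\nu'$, and a logger that stops with probability $p$ at each step, such that $\chi\le\chi_0$, $C_\pi\le C$ for all $\pi$, and the following holds.*

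*Let the noise be $\mathcal N(0,\sigma^2)$. For every algorithm, even one that knows everything except $\theta_*$, there is a $\theta_*$ for which its output $\hat\pi$ satisfies*

$$\mathcal L(\hat\pi)\ge10^{-5}\,\gamma^2\,\frac{C}{(1-\gamma)^2}\,\kappa\,\frac{\sigma^2d}{n}$$

*with probability at least $1/7$. Here $\kappa$ is (2) evaluated at $\chi_0$. The same bound holds in case (b) of Theorem 1, for every law of $T$, with the corresponding $\kappa$.*

PROOF. See Appendix D. □

If $p\ge1-\gamma$, every $\chi_0$ satisfies the hypothesis. Hence (6) is the minimax rate, up to universal constants, in the regime where it is stated.

## 4. EXAMPLES

The following examples are analytical.

### 4.1 Turn-taking

Suppose that states alternate between two classes, such as system turns and user turns. Suppose also that some $r_\theta$ equals $1$ on one class and $-1$ on the other. Its second moment is $1$ under any distribution, and its discounted sums lie in $[-1,1]$. Therefore $\lambda_M/\lambda_m\ge1$ for every parameterisation and every trajectory length.

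For a Markovian logger that stops with probability $p=1-\gamma\le1/2$, we instead have $\kappa\le4(1-\gamma)$. With uniform logging and a fixed number of actions, Theorem 2 improves on (1) by a factor of the order of the horizon.

### 4.2 Logs with interventions

Suppose that a stationary logger $b^0$ is overridden with probability $\beta$ at each step, so that $b_t=(1-\beta)b^0(\cdot|S_t)+\beta c_t$ with $c_t$ arbitrary. Write $c_tg=\sum_ac_t(a)g(S_t,a)$. Under the pooled law, the inner sum in (3) is $\beta(c_tg-\mathbb E[c_tg|\text{state}])$. Its second moment is at most $\beta^2\mathbb E[c_t(g^2)]\le\beta\,\mathbb E[g^2]$, so $\chi\le\beta$.

By (6), the rate in transitions survives a bounded expected number of arbitrary interventions per trajectory.

### 4.3 Fixed length outside the steady state

The invariance in Theorem 1(b) cannot simply be dropped. From a state $s_0$, let action $a=\pm1$ lead to a state $x_a$, followed by an absorbing state $x'_a$. Set $\phi(s_0)=0$, $\phi(x_a)=-a(\gamma+\gamma^2)$ and $\phi(x'_a)=a$.

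Log uniformly random actions from $s_0$ with $T=3$. All coefficients $C_\pi$ are finite, but $\mu(H)=0$, so the scores carry no information. Yet the value of action $a$ at $s_0$ is $a\theta_*\gamma^4/(1-\gamma)$.

## 5. CONCLUSION

The eigenvalue ratio in the analysis of SBIRL can be replaced by a sharp factor determined by the collection of the data. Transitions count in the rate up to a scale set by the discount factor and the logger's memory.

Three limitations remain. The lower bound does not cover $4p<\chi<4(1-\gamma)$, a range that arises only when $1/p$ exceeds the horizon. The condition $u_n<1$ still counts trajectories. Finally, as in [3], the cost of learning the dynamics is not included.

## APPENDIX

This appendix proves the results in the order in which they were stated.

## A. PROPAGATION OF ERRORS: REWARDS

We construct a potential for which the shaped error has second moment at most $\kappa\mathcal E$.

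**Proof of Theorem 1(a).** For random sequences indexed by $t\le T$, put

$$\langle x,x'\rangle=\mathbb E\sum_{t\le T}\gamma^{2t}x_tx'_t,$$

and write $\|\cdot\|$ for the associated norm. Let $G_t=\sum_{j<t}\gamma^jf(S_j,A_j)$, so that $\mathcal E=\mathbb E[G_{T+1}^2]$.

Fix $\alpha\ge0$. Let $\psi$ be the bounded solution of

$$(1+\alpha)\psi(s)=\alpha f(s,\bot)+\sum_{a\in\mathcal A\cup\{\bot\}}b(a|s)f(s,a)+\gamma\sum_{a\in\mathcal A}b(a|s)\int\psi\,dP(\cdot|s,a). \tag{7}$$

It exists by contraction in the supremum norm. Define

$$Y_t=f(S_t,A_t)+\gamma\psi(S_{t+1})\mathbf 1_{t<T}-\psi(S_t),$$

$$y_t=\gamma^{-t}G_t+f(S_t,\bot),\qquad z_t=\gamma^{-t}G_t+\psi(S_t).$$

The terms $t<T$ of $\|Y\|^2$ sum to $\tau$ times the left side of the theorem. It therefore suffices to prove $\|Y\|^2\le\tau\kappa\mathcal E$.

Write $\mathbb E[Y_t|\mathcal F_t,A_t]=g(S_t,A_t)$, where $g$ is bounded. Equation (7) says that $\sum_ab(a|s)g(s,a)=\alpha(\psi(s)-f(s,\bot))$. Hence

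$$\mathbb E[Y_t|\mathcal F_t]=\alpha(z_t-y_t)+m_t,\qquad m_t=\sum_a\big(b_t(a)-b(a|S_t)\big)g(S_t,a). \tag{8}$$

By (3) and Jensen's inequality, $\|m\|^2\le\chi\|Y\|^2$.

If $\chi=0$, take $\alpha=0$. The variables $Y_t\mathbf 1_{t\le T}$ are then bounded martingale differences, and $G_{T+1}=\psi(S_0)+\sum_{t\le T}\gamma^tY_t$. Orthogonality gives $\|Y\|^2\le\mathcal E$, as required.

Now let $\chi>0$ and $p>0$. Then $\mathbb E[T]<\infty$. Since $\gamma^ty_t$ and $\gamma^tz_t$ are uniformly bounded, all norms below are finite. On the event $A_t=\bot$, we have $G_{T+1}=\gamma^ty_t$. As $y_t$ is $\mathcal F_t$-measurable,

$$\mathcal E=\mathbb E\sum_{t\le T}\gamma^{2t}b_t(\bot)y_t^2\ge p\|y\|^2. \tag{9}$$

Next, $z_t+Y_t$ equals $\gamma z_{t+1}$ for $t<T$, and it equals $\gamma^{-T}G_{T+1}$ for $t=T$. Squaring and summing yields

$$\|z+Y\|^2=\|z\|^2-\mathbb E[z_0^2]+\mathcal E .$$

Since $z_t$ is $\mathcal F_t$-measurable, (8) and (9) give, for $\alpha>0$,

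$$\begin{aligned}
\|Y\|^2&\le\mathcal E-2\langle z,Y\rangle\\
&=\mathcal E-2\alpha\|z\|^2+2\alpha\langle z,y\rangle-2\langle z,m\rangle\\
&\le\mathcal E+\alpha\|y\|^2+\alpha^{-1}\|m\|^2\\
&\le\Big(1+\frac\alpha p\Big)\mathcal E+\frac\chi\alpha\|Y\|^2 .
\end{aligned}$$

The third line uses $2\langle z,y\rangle\le\|z\|^2+\|y\|^2$ and $-2\langle z,m\rangle\le\alpha\|z\|^2+\alpha^{-1}\|m\|^2$.

Set $c=\sqrt{\chi/p}$, $k=c+\sqrt{1+c^2}$ and $\alpha=k\sqrt{\chi p}$. The inequality becomes

$$(1-c/k)\|Y\|^2\le(1+ck)\mathcal E .$$

Because $k^2=1+2ck$, we have $1+ck=k^2(1-c/k)$, and $c<k$. Thus $\|Y\|^2\le k^2\mathcal E=\tau\kappa\mathcal E$. □

**Proof of Theorem 1(b).** Let $(S_t)$ be the stationary chain, run without stopping. The pair $(S,S')$ of the statement has the law of $(S_0,S_1)$. First fix a number of states $L\ge1$, and define

$$G_L=\sum_{t<L}\gamma^tf(S_t),\qquad w_L=\sum_{t<L}\gamma^{2t},\qquad U_k(s)=\mathbb E[G_k|S_0=s],$$

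with $U_0=0$. For $k\ge1$, let $D_k(s,s')=f(s)+\gamma U_{k-1}(s')-U_k(s)$. Each $D_k$ has zero conditional mean given $s$, and $D_1=0$. Moreover,

$$G_L=U_L(S_0)+\sum_{t<L}\gamma^tD_{L-t}(S_t,S_{t+1}).$$

Orthogonality and stationarity imply

$$\sum_{t\le L-2}\gamma^{2t}\,\mathbb E[D_{L-t}(S_0,S_1)^2]\le\mathbb E[G_L^2]. \tag{10}$$

Take $\psi_L=w_L^{-1}\sum_{t<L}\gamma^{2t}U_{L-1-t}$ and $g_L=f(S_0)+\gamma\psi_L(S_1)-\psi_L(S_0)$. Since $(U_{k+1}-U_k)(S_0)=\gamma^k\mathbb E[f(S_k)|S_0]$,

$$w_Lg_L=\sum_{t\le L-2}\gamma^{2t}D_{L-t}(S_0,S_1)+\gamma^{L-1}\,\mathbb E\Big[\sum_{t<L}\gamma^tf(S_{L-1-t})\,\Big|\,S_0\Big].$$

The two terms are orthogonal. By Cauchy–Schwarz and (10), the first has second moment at most $(w_L-\gamma^{2L-2})\mathbb E[G_L^2]$.

The sum inside the second term is $G_L$ computed on the reversed trajectory. It has the same second moment as $G_L$, because $\mathbb E[f(S_i)f(S_j)]$ depends only on $|i-j|$. By Jensen's inequality, the second term has second moment at most $\gamma^{2L-2}\mathbb E[G_L^2]$. Adding the two bounds gives

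$$w_L\,\mathbb E[g_L^2]\le\mathbb E[G_L^2].$$

For a random length, let $\ell_L=\Pr(T+1=L)$ and $w=\sum_L\ell_Lw_L=1/\kappa$. Take $\psi=w^{-1}\sum_L\ell_Lw_L\psi_L$, which is bounded by $\|f\|_\infty/(1-\gamma)$. By convexity, its shaped error has second moment at most $w^{-1}\sum_L\ell_Lw_L\mathbb E[g_L^2]\le\mathcal E/w$. □

## B. PROPAGATION OF ERRORS: VALUES

**Proof of Theorem 2.** Take $\psi$ from Theorem 1 and, for $a\in\mathcal A$, set

$$g(s,a)=f(s,a)+\gamma\int\psi\,dP(\cdot|s,a)-\psi(s).$$

Jensen's inequality gives $\mathbb E_\nu[g^2]\le\kappa\epsilon$. By telescoping, $v_\pi^g=v_\pi^f-\psi$ for every $\pi$. Let $g_+$ and $g_-$ be the positive and negative parts of $g$. The optimality of $\pi_*$ and $\pi_n$ gives, pointwise,

$$0\le v_{\pi_*}^{r_{\theta_*}}-v_{\pi_n}^{r_{\theta_*}}\le v_{\pi_*}^f-v_{\pi_n}^f=v_{\pi_*}^g-v_{\pi_n}^g\le v_{\pi_*}^{g_+}+v_{\pi_n}^{g_-}.$$

For any bounded $h$, Jensen's inequality also gives

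$$(1-\gamma)^2\,\mathbb E_{\nu'}[(v_\pi^h)^2]\le\mathbb E_{d_\pi}[h^2]\le C_\pi\mathbb E_\nu[h^2].$$

By the triangle and Cauchy–Schwarz inequalities,

$$(1-\gamma)\sqrt{\mathcal L(\pi_n)}\le\sqrt{C_{\pi_*}\mathbb E_\nu[g_+^2]}+\sqrt{C_{\pi_n}\mathbb E_\nu[g_-^2]}\le\sqrt{(C_{\pi_*}+C_{\pi_n})\,\mathbb E_\nu[g^2]}.$$

This proves the main claim. In the setting of (1), take $\psi=0$. Then $g=f$ depends only on the state, so state coefficients suffice, and $\mathbb E_\nu[f^2]\le\lambda_M\|\theta_n-\theta_*\|_2^2\le\lambda_M\epsilon/\lambda_m$. □

## C. FINITE SAMPLE ANALYSIS

We use two published inequalities.

* From [4]: suppose a random vector $\boldsymbol\eta$ satisfies $\mathbb E[e^{x^\top\boldsymbol\eta}]\le e^{\sigma^2\|x\|_2^2/2}$ for all $x$, and $\Pi$ is an orthogonal projector of rank at most $d$. Then, for $t>0$, $\|\Pi\boldsymbol\eta\|_2^2\le\sigma^2(d+2\sqrt{dt}+2t)$ with probability at least $1-e^{-t}$.
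* From [13]: take $n$ independent positive semidefinite matrices of size at most $d$, each with mean $I$ and norm at most $B$. For $u\in(0,1)$, their average is at least $(1-u)I$ with probability at least $1-de^{-nu^2/(2B)}$.

**Proof of Corollary 1.** Condition on the trajectories. Let $\boldsymbol\eta$ be the vector of noises, and let $\Pi$ project onto the column space of the design matrix. Then $n\|\theta_n-\theta_*\|_{\Sigma_n}^2=\|\Pi\boldsymbol\eta\|_2^2$. By the first inequality, this is at most $\sigma^2d_\delta$ with probability at least $1-\delta/2$.

The vector $\mu(H)$ lies almost surely in the range of $\Sigma$. Apply the second inequality on that range to $\Sigma^{-1/2}\mu(H)\mu(H)^\top\Sigma^{-1/2}$, with $B=\rho^2d$. It gives $\Sigma_n\succeq(1-u_n)\Sigma$ with probability at least $1-\delta/2$.

On both events, $\mathcal R(\theta_n)-\mathcal R(\theta_*)=\|\theta_n-\theta_*\|_\Sigma^2\le\epsilon_n$. Moreover, $(\theta_*,\pi_*)$ is a candidate in the selection of $(\tilde\theta,\tilde\pi)$, so $C_{\tilde\pi}\le2C_{\pi_*}$. The triangle inequality gives $\|\tilde\theta-\theta_*\|_\Sigma^2\le4\epsilon_n$. Both claims now follow from Theorem 2. □

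## D. OPTIMALITY OF THE BOUNDS

Write $q=1-p$. For a sequence generated without stopping, write $[x]=\sum_{t\ge0}(\gamma^2q)^t\,\mathbb E[x_t]$. With a constant stopping probability $p$, we have $[1]=\tau/q$.

**Proof of Proposition 1.** Take one state and actions $\pm1$, with $\phi(a)=a$ and $\phi(\bot)=0$. Let $\theta_*=1$ and $\theta_n=0$. Let $\pi_n$ always play $-1$, which is optimal for the zero reward.

The logger stops with probability $p$. Otherwise it plays a sign with mean $-N_t/M$, where $N_t$ is the sum of its previous actions and $M\in\{1,2,\dots,\infty\}$. This is well defined because $|N_t|$ never exceeds $M$.

By symmetry, $C_{\pi_*}=C_{\pi_n}=2$, while $\mathcal L(\pi_n)=4/(1-\gamma)^2$. With $\epsilon=\mathcal E$, the ratio of the bound to the loss is thus $\kappa\mathcal E$. For $M=\infty$, we have $\chi=0$ and $\mathcal E=\tau$, so the ratio is one.

For finite $M$, the ratio of the two sums in (3) is maximised by $g=\phi$, which gives $\chi=q[N^2]/(M^2[1])$. By dominated convergence, the limits of $\tau$, $\chi$ and $\mathcal E$ as $\gamma\to1$ can be computed at $\gamma=1$. There, $\tau=q/p$ and $\mathcal E=p[N^2]$. Sum the recursion

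$$\mathbb E[N_{t+1}^2]=(1-2/M)\,\mathbb E[N_t^2]+1$$

with weights $q^t$, and put $x=\tau/M$. We obtain

$$\mathcal E=\frac\tau{1+2x},\qquad\frac\chi p=\frac{x^2}{1+2x},\qquad\kappa=\frac{1+2x}\tau .$$

Hence $\kappa\mathcal E\to1$. For any fixed $M$, varying $p$ makes $x^2/(1+2x)$ take every positive value. □

**Proof of Theorem 3.** The MDP has active states $(j,z)\in\{1,\dots,d\}\times\{\pm1\}$ and one absorbing idle state. Action $a=\pm1$ moves $(j,z)$ to $(j,a)$. The feature of $(j,z)$ is $ze_j$, where $e_j$ is the $j$-th basis vector, and the idle state has feature zero. Let $\nu'$ be uniform on the active states.

The logger starts from $\nu'$ with probability $\beta=20/C$. Otherwise it starts in the idle state, where it plays uniformly until it stops. On an active trajectory, denote the successive signs by $Z_t$, and put

$$J=\mathbb E\Big[\Big(\sum_{t\le T}\gamma^tZ_t\Big)^2\Big]>0 .$$

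*Step 1: the logger.* We construct a logger such that

$$\chi\le\chi_0,\qquad J\le40/\kappa,\qquad\nu(s,a)\ge\frac\beta{20d}\ \text{ for all active }s\text{ and all }a\in\mathcal A. \tag{11}$$

Since $d_\pi$ is carried by the active states and $d_\pi(s,a)\le1/d$, the last property implies $C_\pi\le C$. Since $\tau\kappa\le4(1+\chi_0/p)$, the second follows from $J\le10\tau/(1+\chi_0/p)$.

If $\chi_0\le4p$, use uniform signs. Then $\chi=0$, $\nu(s,a)=\beta/(4d)$ and $J=\tau/q\le2\tau$, so (11) holds. Uniform signs also serve in case (b). There the initial law is invariant and $J=1/\kappa$, so the last two properties hold for every law of $T$.

Otherwise $\chi_0>4p$ and $\chi_0\ge4(1-\gamma)$, so $q\ge3/4$ and $\gamma\ge3/4$. Put $M=2/\chi_0\ge2$ and

$$y_t=-\gamma^{-t}\sum_{i<t}\gamma^iZ_i,\qquad m_t=\max\big(-1,\min(1,y_t/M)\big).$$

Unless it stops, the logger plays at time $t$ a sign $Z_{t+1}$ with conditional mean $m_{t+1}$. This mean is known at time $t$. Note that $Z_0$ has mean $m_0=0$, and that $\gamma y_{t+1}=y_t-Z_t$.

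By induction, $|y_t|\le2M$. Indeed, if $|y_t|<M$, then $|y_{t+1}|\le(M+1)/\gamma\le2M$. If $M\le|y_t|\le2M$, then $Z_t$ is the sign of $y_t$, and $|y_{t+1}|\le(2M-1)/\gamma\le2M$ because $2M(1-\gamma)\le1$. It follows that

$$y_tm_t\ge\frac{y_t^2}{2M}\qquad\text{and}\qquad y_tm_t\ge Mm_t^2 .$$

Conditioning on $T$ gives $J=(p/q)[y^2]$. Squaring the recursion for $y_t$ and summing gives $[1]=(p/q)[y^2]+2[ym]$. Therefore

$$J\le\frac{\tau/q}{1+q\chi_0/(2p)}\le\frac{10\,\tau}{1+\chi_0/p},\qquad[m^2]\le\frac{[1]}{2M}.$$

Now fix an active state $s$. Under the pooled law given $s$, let $\bar m$ and $\overline{m^2}$ be the first two moments of $m_{t+1}$. The process is symmetric under a change of all signs and does not depend on $j$. Hence $s$ has mass $\beta/(2d)$, and

$$\overline{m^2}=\frac{[m^2]}{\gamma^2q\,[1]}\le\frac{\chi_0}{4\gamma^2q}\le\frac{16}{27}\chi_0 .$$

Thus $|\bar m|\le4/5$. Each action has probability at least $1/10$ under $\nu(\cdot|s)$, which proves the last property in (11).

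To bound $\chi$, take any $g$ and put $h=(g(s,1)-g(s,-1))/2$. Given $s$, the squared term on the left of (3) has mean $q^2(\overline{m^2}-\bar m^2)h^2$, while $g^2$ has mean at least $q(1-\bar m^2)h^2$. The first quantity is at most $\overline{m^2}\le\chi_0$ times the second. The idle state contributes nothing to the left side. This completes (11).

*Step 2: reduction to testing.* We use Assouad's method [14]. Let $\theta_*=\Delta\omega$, with $\omega$ uniform on $\{\pm1\}^d$ and

$$\Delta^2=\frac{d\sigma^2}{4n\beta J}.$$

The law of the trajectories does not depend on $\omega$. If two values of $\omega$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is

$$n\,\frac\beta d\,\frac{(2\Delta)^2J}{2\sigma^2}=\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

For the returned policy, let $x_j\in[-1,1]$ be the expectation of $(1-\gamma)\sum_t\gamma^tA_t$ when it starts in component $j$ with a uniform sign. The bound on total variation gives $\mathbb E[\omega_jx_j]\le1/2$. Hence

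$$R=\frac1d\sum_j(1-\omega_jx_j)\in[0,2]$$

has mean at least $1/2$, and so $\Pr(R\ge1/4)\ge1/7$. The same probability bound then holds for some fixed $\omega$.

The mean loss of value under $\nu'$ is $\gamma\Delta R/(1-\gamma)$. On the event $R\ge1/4$, Jensen's inequality and (11) give

$$\mathcal L(\hat\pi)\ge\frac{\gamma^2\Delta^2}{16(1-\gamma)^2}=\frac{\gamma^2C\sigma^2d}{1280\,(1-\gamma)^2\,nJ}\ge\frac{\gamma^2C\kappa\sigma^2d}{51200\,(1-\gamma)^2\,n}.$$

Finally, $\Sigma=(\beta J/d)I$ and $\mu(H)$ is bounded. These instances therefore satisfy Assumption 2 with a $\rho$ that does not depend on $n$. □
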